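# Doubling the Budget Removes the Statistical Price of Knapsack Constraints in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with knapsack constraints (RLwK), where an episode ends once one of $d$ resources exceeds its budget. We determine how much extra budget makes the constraints statistically free. A learner with twice the budget of the benchmark achieves regret $\tilde O(\sqrt{HSAT})$ plus a lower-order term, which is the minimax rate of unconstrained RL. No term of the bound depends on $d$, and the costs may be continuous and arbitrarily correlated. The factor two is exact: with any smaller factor, the minimax regret is larger by $\Omega(\sqrt{\min\{d,H,S\}})$, up to logarithms. As an application, we obtain the unconstrained minimax rate in polynomial time, using a polylogarithmic budget factor.

## 1 Introduction

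Many episodic tasks come with resources that are refilled at the start of an episode and must last until its end. Chen et al. (2021) formalized them as *RL with knapsack constraints* (RLwK). They treated the remaining budget as part of a factored state. For independent costs on a grid of width $1/m$ and budgets at most $B_{\max}$, they proved the regret bound
$$O\Big(\sqrt{dHSAT\,(\log(SAT)+d\log(mB_{\max}))}\Big).$$
This is about $d$ times the regret of unconstrained RL, and their algorithm takes time exponential in $d$. They left open the right dependence on $d$ and the existence of an efficient algorithm. They also argued that continuous costs are unlikely to admit a regret guarantee.

We answer these questions through resource augmentation (Sleator & Tarjan, 1985). The learner receives budget $\alpha B$ and competes with the best policy for budget $B$. The original problem is the case $\alpha=1$.

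Our main observation is that the error caused by the constraints is controlled by the reward that a second budget would earn. If the remaining budget hardly affects the value function, learning is as easy as in a tabular MDP. If it matters a lot, a fresh budget partway through the episode gains more than the estimation error loses.

Our contributions are the following.

1. For $\alpha=2$ we prove regret $\tilde O(\sqrt{HSAT}+\mathrm{poly}(S,A,H))$ for every $d$ and every cost distribution (Theorem 1).
2. For every $\alpha<2$ we prove the lower bound $\Omega(\sqrt{\min\{d,H,S\}\,HSAT})$ (Theorem 2). For discrete costs, $S\ge\min\{d,H\}$ and large $T$, it is tight up to logarithms (Proposition 1). This settles the dependence on $d$ in that regime of the original problem.
3. For polylogarithmic $\alpha$ we give a polynomial-time algorithm with the same leading regret as in item 1 (Theorem 3).

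## 2 Preliminaries

An instance has $S$ states, $A$ actions, horizon $H$ and budget $B\in(0,\infty)^d$. Taking action $a$ in state $s$ produces an observed outcome
$$(r,c,s')\in[0,1]\times[0,\infty)^d\times\mathcal S,$$
consisting of a reward, a cost vector and the next state. Its law $\mathbb P(\cdot\mid s,a)$ is unknown and arbitrary.

An episode ends after $H$ steps, or just after the first step at which some cumulative cost exceeds its budget. The reward of that step is kept. Sums along a trajectory run over the steps that are played.

Set $V_h(s,b)=0$ if $h=H+1$ or the remaining budget $b$ has a negative coordinate. Otherwise the optimal values are
$$Q_h(s,b,a)=\mathbb P\,[r+V_{h+1}(s',b-c)],\qquad V_h(s,b)=\max_aQ_h(s,b,a),$$
where $\mathbb P[\cdot]$ is the expectation over the outcome of $(s,a)$. By induction, both are nondecreasing in $b$.

The agent plays $K$ episodes with arbitrary initial states $s_{k,1}$, and $T=KH$. Let $J_k$ be the expected return, under budget $\alpha B$, of its possibly randomized policy in episode $k$. We define
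$$\mathrm{Reg}_\alpha(K)=\sum_{k=1}^K\big(V_1(s_{k,1},B)-J_k\big)_+ .$$
Because of the positive part, a surplus in one episode cannot offset a loss in another.

When the episode is clear, we write $V^*(B)=V_1(s_{k,1},B)$, and $J(\pi)$ for the expected return of $\pi$. We also write
$$\mathrm{sub}(\pi)=V^*(B)-J(\pi),\qquad \mathcal G_\rho=V^*(\rho B)-V^*(B).$$

Let $N_k(s,a)$ count the visits to $(s,a)$ before episode $k$, and let $\hat{\mathbb P}_k$ be the empirical law of the whole outcome. The symbols $C,C_0,C_1$ denote sufficiently large absolute constants. For $\delta\in(0,1/2)$, put
$$\iota=\lceil C_0\log(SAT/\delta)\rceil,\quad n_0=\big\lceil\sqrt{K/(SA)}\big\rceil,\quad \eta=\frac{\iota}{n_0},\quad CB_k(s,a)=H\min\Big\{1,\frac{n_0}{N_k(s,a)}\Big\}.$$
Note that $\eta\ge1/T$. A pair is *known* if $N_k(s,a)\ge n_0$. Unknown pairs have $CB_k=H$.

## 3 Related Work

**Exploration in reinforcement learning.** The tabular minimax regret is $\tilde\Theta(\sqrt{HSAT})$ for large $T$ (Jaksch et al., 2010; Azar et al., 2017; Domingues et al., 2021). Our analysis borrows several tools:

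- reference functions from Zhang et al. (2020), and bonuses of order $1/N$ from Ménard et al. (2021);
- the union bound over visit counts from Zhang et al. (2024);
- the comparison with a uniformly random policy from Kearns et al. (1999);
- concentration for stable functions from Bousquet et al. (2020) and Klochkov & Zhivotovskiy (2021).

Agarwal et al. (2023) and Harada et al. (2026) give regret bounds for stochastic optimization with independent inputs.

**Constrained MDPs and knapsacks.** Most work constrains the expected cost (Efroni et al., 2020) or the total cost over all rounds (Badanidiyuru et al., 2013; Brantley et al., 2020). The closest work is Chen et al. (2021). McMahan & Zhu (2024) and McMahan (2025) also study hard constraints within an episode. Their approximation schemes allow a small violation and take polynomial time when $d$ is constant.

**Paths with vector costs.** Deterministic RLwK contains the robust $s$–$t$ path problem. On graphs of size $n$, it has a polylogarithmic approximation in quasi-polynomial time (Li et al., 2024) and an $n^\epsilon$ approximation in polynomial time (Bamas et al., 2026). Rohwedder & Zenklusen (2026) obtain similar trade-offs for submodular MDPs.

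Carlson et al. (2026) prove $\tilde\Omega(\log^2n)$ hardness for deterministic algorithms, unless NP has subexponential-time algorithms. One should therefore not expect a constant budget factor in Theorem 3.

Our planner shares the idea of recursive conditioning with the algorithms above. It also draws on the weak multiscale drifts of Häggström & Mossel (1998) and the hierarchical decompositions of Räcke (2002).

## 4 Main Results

### 4.1 Estimation Error Decomposition

The difficulty in RLwK is that $(\hat{\mathbb P}-\mathbb P)[r+V_{h+1}(s',b-c)]$ must be controlled for many remaining budgets $b$. We write it as
$$(\hat{\mathbb P}-\mathbb P)\big[r+V_{h+1}(s',B-c)\big]-(\hat{\mathbb P}-\mathbb P)\big[V_{h+1}(s',B-c)-V_{h+1}(s',b-c)\big].$$
The first term involves one function per step, as in a tabular MDP. The second involves a nonnegative function with mean
$$\Delta_h(s,b,a)=Q_h(s,B,a)-Q_h(s,b,a).$$
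This mean is exactly the gain from refilling the budget before step $h$, which an agent with budget $2B$ can do once.

**Lemma 1.** *For every policy $\pi$ run with budget $B$ and every step $h$,*
$$\mathbb E^\pi\Delta_h(s_h,b_h,a_h)\le\mathcal G_2+\mathrm{sub}(\pi).$$

### 4.2 Algorithm

Our algorithm uses a *planner*, which maps the data, the initial state and a target budget to a policy. It aims at $B$ most of the time, and at a larger budget with a small probability.

> **Algorithm 1.** Input: a planner and parameters $\rho,\Gamma$. Set $p=\eta\Gamma$, and act arbitrarily if $p>1$.
>
> For episode $k=1,\dots,K$:
> 1. Choose the target $\rho B$ with probability $p$, and the target $B$ otherwise.
> 2. Execute the planner's policy for that target.
> 3. Add the observed outcomes to the data.

**Definition 1.** A planner is *$(\rho,\Gamma)$-accurate* if the following holds for every target $B$ whenever $\eta\Gamma\le1$. With probability at least $1-\delta/3$, for all episodes and initial states, and however the data were collected, its policy $\pi$ satisfies
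$$\mathrm{sub}(\pi)\le C\eta H+C\,\mathbb E^\pi\sum_hCB_k(s_h,a_h)+\eta\Gamma\,\mathcal G_\rho. \tag{1}$$

**Lemma 2.** *With a $(\rho,\Gamma)$-accurate planner and $\Gamma\ge H$, Algorithm 1 has regret $O(\iota\sqrt{HSAT}+HSA\,\Gamma^2\iota^2)$ with probability at least $1-\delta$.*

Thus $\Gamma$ enters only the lower-order term.

Our first planner is optimistic value iteration on the state and the remaining budget:
$$\overline Q_h(s,b,a)=\min\big\{H,\ \hat{\mathbb P}_k[r+\overline V_{h+1}(s',b-c)]+CB_k(s,a)\big\},\qquad \overline V_h=\max_a\overline Q_h. \tag{2}$$
Here $\overline V$ has the same boundary conditions as $V$, and $\overline Q=H$ on unknown pairs. The policy starts with $b$ equal to the target and acts greedily. It acts arbitrarily once the target is exhausted. Since $\hat{\mathbb P}_k$ has finite support, (2) is a finite recursion even for continuous costs.

**Lemma 3.** *The planner (2) is $(2,\Gamma)$-accurate with $\Gamma=C_1H^2(H+SA)\iota$.*

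### 4.3 Regret

**Theorem 1.** *For every $d$ and every law of the outcomes, Algorithm 1 with planner (2) satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_2(K)=O\big(\iota\sqrt{HSAT}+H^5SA(H+SA)^2\iota^4\big).$$

The theorem follows from Lemmas 2 and 3, which are proved in Appendix B. Its leading term is optimal up to logarithms for every $\alpha\ge 2$, because instances with zero costs are ordinary MDPs.

### 4.4 Lower Bound

**Theorem 2.** *Let $1\le\alpha<2$, $A\ge2$, $D_0=\min\{d,H,S\}\ge16\log_2(SA)$ and $K\ge D_0SA$. For every algorithm there is an instance on which*
$$\mathbb E\,\mathrm{Reg}_\alpha(K)=\Omega\big(\sqrt{D_0HSAT}\big).$$
*The instance has unit budgets, and its rewards and costs are known, deterministic and $\{0,1\}$-valued.*

The proof is in Appendix C. A variant of the proof of Lemma 3 gives the matching upper bound.

**Proposition 1.** *Let $D=H$. If all costs and budgets are multiples of $1/m$, one may instead take $D=\lceil d\log(2+mB_{\max})\rceil$. For $K\ge DSA\,\Gamma^2\iota^2$, with $\Gamma$ as in Lemma 3, there is an algorithm with $\mathrm{Reg}_1(K)=O(\iota\sqrt{DHSAT})$ with probability at least $1-\delta$.*

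## 5 A Polynomial-Time Algorithm

We now apply Lemma 2 to a planner that never enumerates remaining budgets. In this section and Appendix D, $\iota=\lceil C_0\log(dSAT/\delta)\rceil$.

### 5.1 Preliminaries

View a finite-horizon MDP as a layered graph, with nodes $v=(h,s)$, edges $e=(v,a)$ and transition probabilities $P(v'\mid e)$. For a function $f$ on edges, define
$$\operatorname{div}f(v)=\sum_{e\text{ out of }v}f(e)-\sum_ef(e)P(v\mid e).$$
The occupancy measures of policies are the $x\ge0$ whose divergence is the indicator of the initial node.

**Definition 2.** A cost $c:\text{edges}\to[0,1]$ is *$\kappa$-routable* for $x$ if some $f$ with $0\le f\le\kappa x$ satisfies $\operatorname{div}f(v)=\sum_{e\text{ out of }v}c(e)x(e)$ at every node.

Suppose a policy has occupancy $x$ and always pays at most $\kappa$. Then $c$ is $\kappa$-routable: take
$$f(e)=\mathbb E\big[\mathbf 1\{e\text{ is played}\}\cdot(\text{cost up to and including }e)\big].$$
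The following approximate converse is proved in Appendix E.

**Lemma 4.** *Given rational $P$ and $x$, and $\epsilon\in(0,1/2)$, there is a randomized policy with occupancy $x$, executable in time polynomial in the input length and $\log(1/\epsilon)$, with the following property. There is an event $\mathcal E$ of probability at least $1-\epsilon$ such that, for all $\kappa\ge1$, all $\kappa$-routable $c$ and all integers $m\ge1$,*
$$\Pr\Big(\mathcal E\text{ and }\sum_hc(e_h)>m\kappa R\Big)\le2^{-m},\qquad R=O\big(\log^4(2H)\log^5(SH/\epsilon)\big).$$

### 5.2 Algorithm

Scale the resources so that the target is $B=(1,\dots,1)$. Add an absorbing state $\bot$ and a *stop* action leading to it, both without reward, cost or bonus. In the real episode, stopping means acting arbitrarily.

If an outcome has some $c_i>1$, relabel its next state as $\bot$. Then truncate every cost at $1$. Call the resulting unconstrained MDP $\mathcal M$, with kernel $P$, mean reward $\bar r$ and mean costs $\bar c_i$.

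The empirical model uses the sample means $\hat P,\hat r,\hat c_i$ on known pairs. Unknown pairs lead to $\bot$ and have $\hat r=\hat c_i=0$. The planner has two steps.

1. Maximize $\sum_ex(e)(\hat r+2CB_k)(e)$ over occupancy measures $x$ of the empirical model for which every $\hat c_i$ is $13\iota$-routable. This is a linear program in $x,f_1,\dots,f_d$.
2. Execute the policy of Lemma 4 with $\epsilon=2^{-\iota}$. Stop after playing an unknown pair, after a transition of empirical probability zero, or once a cumulative $\hat c_i$ exceeds $\alpha_0=13\iota^2R$.

Let $\alpha_1=2\alpha_0+4$ and $\rho=4\alpha_1+\iota=O(\iota^{11})$.

**Lemma 5.** *When executed with $\rho$ times its target budget, this planner is $(\rho,96SH^2)$-accurate.*

Together with Lemma 2, this gives our last result.

**Theorem 3.** *Let $\alpha=\rho^2=\mathrm{polylog}(dSAT/\delta)$. Algorithm 1 with this planner runs in time polynomial in $S,A,H,d,K,\log(1/\delta)$ and the bit length of the budgets and observations. With probability at least $1-\delta$,*
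$$\mathrm{Reg}_\alpha(K)=O\big(\iota\sqrt{HSAT}+H^5S^3A\,\iota^2\big).$$

## 6 Conclusion

The minimax regret of RLwK drops to the unconstrained rate exactly when the learner's budget is doubled. A polylogarithmic factor also removes the computational obstacle.

Two gaps remain. Our lower-order terms are large, so the rates are optimal only after polynomially many episodes. The budget factor in Theorem 3 is also a high power of the logarithm, far from the known hardness bound.

## Appendix A. High Probability Events

Draw in advance an i.i.d. sequence of outcomes for each pair, and let the $j$-th visit reveal the $j$-th outcome. A statement that holds for all count vectors then holds for any way of collecting data. We drop the index $k$ and assume $\eta\le1$.

Fix a pair and a function $F$ of the outcome with values in $[0,H]$. Apply Bernstein's inequality and AM–GM. With probability at least $1-2Te^{-\eta n_0/6}$, for all $n_0\le N\le T$,
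$$|(\hat{\mathbb P}-\mathbb P)F|\le\frac\eta H\operatorname{Var}F+\frac{CB}4. \tag{3}$$

For data-dependent functions we use the following special case of Theorem 4 of Bousquet et al. (2020). Let $Z_1,\dots,Z_N$ be independent. Suppose that $\mathbb E[g_i\mid Z_i]=\mathbb E[g_i\mid Z_{-i}]=0$, and that $g_i(Z)$ changes by at most $\beta$ when one $Z_j$ with $j\ne i$ is changed. Then
$$\Big\|\sum_ig_i\Big\|_{L^q}\le CqN\beta\log(2N)\qquad\text{for all }q\ge2.$$

**Lemma A.1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $\mathbb P$ and empirical law $\hat{\mathbb P}$. Let $f=f(Z;\cdot)$ take values in $[-H,H]$ and change by at most $\gamma=2H^2/N$ in sup norm when one $Z_i$ is changed. For $L\ge2$ and $\lambda\in(0,1]$, with probability at least $1-4e^{-L}$,*
$$|(\hat{\mathbb P}-\mathbb P)f|\le\lambda\,\mathbb P|f|+\frac{CH^2L\log(2N)}{\lambda N}.$$

*Proof.* Let $\bar f$ and $f_i$ be the averages of $f(Z;\cdot)$ over $Z$ and over $Z_i$, respectively. The variables
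$$g_i=(f_i-\bar f)(Z_i)-\mathbb P(f_i-\bar f)$$
satisfy the conditions above with $\beta=2\gamma$. Their average is within $2\gamma$ of $(\hat{\mathbb P}-\mathbb P)(f-\bar f)$. Markov's inequality with $q=L$ gives $|(\hat{\mathbb P}-\mathbb P)(f-\bar f)|\le C\gamma L\log(2N)$, except with probability $e^{-L}$.

Write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. Except with probability $3e^{-L}$, the inequalities of Bernstein, Jensen and McDiarmid give
$$|(\hat{\mathbb P}-\mathbb P)\bar f|\le\|\bar f\|\sqrt{2L/N}+2HL/N,\qquad \|\bar f\|\le\mathbb E\|f\|\le\|f\|+\gamma\sqrt{NL/2}.$$
Finally, $\|f\|^2\le H\,\mathbb P|f|$, so $\|f\|\sqrt{2L/N}\le\lambda\mathbb P|f|+HL/(2\lambda N)$. ∎

Take $\Gamma$ as in Lemma 3, assume $\eta\Gamma\le1$, and set $\lambda=\eta\Gamma/(100H)$. Then $\eta\le\lambda\le1/(100H)$. Call $(h,s,b,a)$ *bad* if $(s,a)$ is known and the function $f=\overline V_{h+1}(s',b-c)-V_{h+1}(s',B-c)$ violates
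$$|(\hat{\mathbb P}-\mathbb P)f|\le\lambda\,\mathbb P|f|+CB/4. \tag{4}$$
There may be uncountably many budgets $b$, so we cannot exclude bad tuples by a union bound. We show instead that no policy is likely to reach one.

**Lemma A.2.** *With probability at least $1-\delta/6$, for all count vectors, every policy visits at most $1/T$ bad tuples in expectation.*

*Proof.* Fix the counts, and hence the bonuses. Changing one of the $N$ outcomes of $(s,a)$ adds at most $2H/N$ to the error in each backup (2). It therefore changes $\overline V$ by at most $2H^2/N$.

Condition on the outcomes of the other pairs and apply Lemma A.1 with $L=(H+SA)\iota$. For large $C_1$, its last term is at most $H\iota/(4\eta N)=CB/4$. So each fixed tuple is bad with probability at most $4e^{-L}$.

Consider a fresh episode with uniformly random actions. Apply Fubini's theorem, Markov's inequality and a union bound over counts. With probability at least $1-\delta/6$, for all counts, this episode visits at most $24H(T+1)^{SA}e^{-L}/\delta$ bad tuples in expectation.

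The trajectory law of any policy has density at most $A^H$ with respect to this episode. For large $C_0$, the product of the two bounds is at most $1/T$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

With budget $2B$, follow $\pi$ through step $h$, and then act optimally for the remaining budget $B-c_h$. If $\pi$ reaches step $h$ under budget $B$, the steps before $h$ cost at most $B$. So the continuation is not cut short, and
$$V^*(2B)\ge\mathbb E^\pi\Big[\sum_{j<h}r_j+Q_h(s_h,B,a_h)\Big].$$
On the other hand,
$$J(\pi)\le\mathbb E^\pi\Big[\sum_{j<h}r_j+Q_h(s_h,b_h,a_h)\Big].$$
In both displays the $Q$ term is zero if step $h$ is not reached. Subtracting gives the claim. ∎

### B.2 Proof of Lemma 3

Assume the event of Lemma A.2. Assume also (3) for all pairs and the $H$ functions $F_h=r+V_{h+1}(s',B-c)$. Together these have probability at least $1-\delta/3$. We evaluate all policies under budget $B$. A larger actual budget only increases the return and the bonus sum in (1).

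**One-step error.** Let
$$E_h=\overline V_h-V_h,\qquad E_h^-=\max\{-E_h,0\},\qquad v_h(s,b,a)=\operatorname{Var}[r+V_{h+1}(s',b-c)].$$
The function $V_{h+1}(s',B-c)-V_{h+1}(s',b-c)$ lies in $[0,H]$ and has mean $\Delta_h$. Hence $\operatorname{Var}F_h\le2v_h+2H\Delta_h$, and the function $f$ in (4) satisfies $\mathbb P|f|\le\mathbb P|E_{h+1}|+\Delta_h$. Adding (3) and (4), every known pair satisfies
$$|(\hat{\mathbb P}-\mathbb P)[r+\overline V_{h+1}]|\le\lambda\mathbb P|E_{h+1}|+\frac{CB}2+w_h, \tag{5}$$
where
$$w_h=\frac{2\eta}Hv_h+3\lambda\Delta_h+2H\,\mathbf 1\{\text{bad}\}.$$

**Total error.** Let $\mathrm{gap}_h=V_h-Q_h\in[0,H]$. For any policy $\pi'$ we have $\mathbb E^{\pi'}\sum_h\mathrm{gap}_h=\mathrm{sub}(\pi')$. The martingale differences $r_h+V_{h+1}-Q_h$ sum to $\sum_hr_h-V^*(B)+\sum_h\mathrm{gap}_h$. Therefore
$$\mathbb E^{\pi'}\sum_hv_h\le2H^2+2H^2\,\mathrm{sub}(\pi').$$

Let $\pi$ be the greedy policy and $\sigma=\mathrm{sub}(\pi)$. By Lemmas 1 and A.2, every $\pi'$ with $\mathrm{sub}(\pi')\le\sigma$ satisfies
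$$\mathbb E^{\pi'}\sum_hw_h\le\bar w:=6\eta H+7\lambda H\sigma+3\lambda H\mathcal G_2. \tag{6}$$

**Approximate optimism.** Let $a^*$ be optimal at $(h,s,b)$. If $\overline Q_h(s,b,a^*)=H$, then $E_h\ge0$. Otherwise the pair is known, and (5) gives $E_h\ge\mathbb PE_{h+1}-\lambda\mathbb P|E_{h+1}|-w_h$. In both cases,
$$E_h^-\le(1+\lambda)\mathbb PE_{h+1}^-+w_h\quad\text{at the action }a^*.$$
The policy that follows $\pi$ before step $h$ and acts optimally afterwards has suboptimality at most $\sigma$. Unrolling the recursion and applying (6) to that policy gives $\mathbb E^\pi E_h^-\le e\bar w$ for all $h$.

**The greedy policy.** At the action chosen by $\pi$,
$$E_h+\mathrm{gap}_h=\overline Q_h-Q_h\le(1+\lambda)\mathbb PE_{h+1}+2\lambda\mathbb PE_{h+1}^-+2CB+w_h.$$
For known pairs this follows from (5) and $|E|=E+2E^-$. For unknown pairs it follows from $CB=H$ and $\mathbb PE_{h+1}\ge-Q_h$.

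Multiply by $(1+\lambda)^{h-1}\in[1,e]$, take expectations and sum over $h$. With $Y=\mathbb E^\pi\sum_hCB$, we obtain
$$\sigma\le E_1^-+e\,(2e\lambda H\bar w+2Y+\bar w)\le6\bar w+6Y.$$
Since $42\lambda H\le1/2$, this implies $\sigma\le72\eta H+12Y+36\lambda H\mathcal G_2$, which gives (1). ∎

### B.3 Proof of Lemma 2

If $p>1$, then $K<SA\,\Gamma^2\iota^2$ and the trivial bound $HK$ suffices. Otherwise assume (1) for both targets.

Let $\pi,\pi'$ be the policies for $B$ and $\rho B$ in episode $k$, and let $Y,Y'$ be their expected bonus sums. Bounding the gain term for the target $\rho B$ by $H$, we have
$$V^*(B)-J(\pi)\le C\eta H+CY+p\,\mathcal G_\rho,$$
$$V^*(B)-J(\pi')\le C\eta H+CY'+pH-\mathcal G_\rho.$$
Average these with weights $1-p$ and $p$. The coefficient of $\mathcal G_\rho\ge0$ becomes $-p^2$, so
$$(V^*(B)-J_k)_+\le C\eta H+C\,\mathbb E_kX_k+p^2H,\qquad X_k=\sum_hCB_k(s_{k,h},a_{k,h}).$$
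Here $\mathbb E_k$ conditions on the past and on $s_{k,1}$.

For each pair, at most $2H$ visits occur in episodes that start with $N_k<H$. In the other episodes, the $j$-th visit has $N_k\ge j/2$. Thus
$$\sum_kX_k\le HSA\,\big(2H+2n_0(1+\log T)\big).$$
Since $X_k\in[0,H^2]$, the multiplicative martingale Chernoff bound gives $\sum_k\mathbb E_kX_k\le2\sum_kX_k+2H^2\log(3/\delta)$ with probability at least $1-\delta/3$. The regret is therefore
$$O(\eta HK+HSAn_0\iota+H^2SA\iota+\eta^2\Gamma^2HK).$$
Substituting $n_0$ and $\eta$ proves the lemma. ∎

### B.4 Proof of Proposition 1

Always use planner (2) with target $B$, now with $n_0=\lceil\sqrt{DK/(SA)}\rceil$ and $\eta=D\iota/n_0$. The assumption on $K$ gives $\eta\Gamma\le1$. In $F_h$ and in (4), replace $V_{h+1}(s',B-c)$ by $V_{h+1}(s',b-c)$. Lemma A.2 still holds.

For a fixed tuple $(h,s,b,a)$, inequality (3) now fails with probability at most $2Te^{-D\iota/6}$. For discrete costs, take a union bound over the at most $HSA(1+mB_{\max})^d$ tuples. For $D=H$, declare the failing tuples bad as well, and use the density bound $A^H$ as in Lemma A.2.

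Section B.2 then applies with $0$ in place of $\Delta_h$, and gives (1) without its last term. The summation in Section B.3 gives regret $O(\eta HK+HSAn_0\iota+H^2SA\iota)=O(\iota\sqrt{DHSAT})$. ∎

## Appendix C. Proof of Theorem 2

With integer costs and unit budgets, the budgets $B$ and $\alpha B$ define the same problem.

We use pairs of resources as memory cells. *Writing* a sign $u\in\{\pm1\}$ to cell $j$ costs one unit of resource $(j,-u)$. *Checking* a sign $y$ costs one unit of resource $(j,y)$. After a write, the check ends the episode exactly when $y\ne u$.

Let $D=\lfloor D_0/16\rfloor$, $\ell=\lfloor\log_2(S/4)\rfloor$ and $m=\ell+\lfloor\log_2A\rfloor$. Then $m\le D$, and $M=2^m$ lies in $[SA/16,SA]$. Instances are indexed by $\theta\in\{\pm1\}^{M\times D}$. After a fixed initial state, an episode has four stages.

1. A chain with two states per position moves uniformly at random. It writes a uniform context $z\in\{\pm1\}^m$ to $m$ cells.
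2. On a chain of $D$ states, the agent writes signs $u_1,\dots,u_D$ of its choice to $D$ further cells.
3. The agent descends a binary tree of depth $\ell$, and each move checks one sign of $z$. At the leaf, each action checks one pattern of the remaining signs. Surplus actions are duplicates.
4. The leaf and action that encode $z$ lead to the state $(j,y)\in[D]\times\{\pm1\}$ with probability $(1+\epsilon y\theta_{z,j})/(2D)$. That state checks $y$ against $u_j$ and moves to an absorbing goal.

The goal pays $1$ per step, and all other rewards are zero. The construction uses at most $S/2+5D+2\le S$ states and $4D\le d$ resources. It reaches the goal after at most $3D+3\le H/2$ steps, so a surviving agent earns a fixed amount $H'\ge H/2$.

Given $z$ and $u$, the survival probability is at most $\frac1{2D}\sum_j(1+\epsilon u_j\theta_{z,j})$. The optimal policy survives with probability $(1+\epsilon)/2$. The regret of an episode is therefore at least $H'\epsilon$ times the expected fraction of indices $j$ with $u_j\neq\theta_{z,j}$.

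Set $\epsilon^2=MD/(6K)\le1/4$. Let $N_z$ count the plays of the leaf actions that encode $z$, so that $\sum_zN_z\le K$. Flipping $\theta_{z,j}$ changes the law of the history by a KL divergence of at most
$$\mathbb E_\theta N_z\cdot\frac\epsilon D\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3\epsilon^2}D\,\mathbb E_\theta N_z.$$
By Pinsker's and Jensen's inequalities, the total variation distance averaged over $(\theta,z,j)$ is at most $\sqrt{3\epsilon^2K/(2MD)}=1/2$.

The context of each episode is uniform and independent of the past. So in every episode, on average over $(\theta,z,j)$, we have $u_j\ne\theta_{z,j}$ with probability at least $1/4$. The average regret is at least $KH'\epsilon/4=\Omega(H\sqrt{DSAK})$. ∎

## Appendix D. Proof of Theorem 3

The running time follows from Lemma 4, so it remains to prove Lemma 5. We use Khas'minskii's classical argument.

**Lemma D.1.** *Let $X_h\in[0,1]$ be adapted to $(\mathcal F_h)$, with $\mathbb E[\sum_{j\ge h}X_j\mid\mathcal F_{h-1}]\le M$ for all $h$. Then $\Pr(\sum_hX_h>m(2M+1))\le2^{-m}$.*

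*Proof.* When the partial sum first exceeds a multiple of $2M+1$, it overshoots by at most $1$. Exceeding the next multiple requires a remainder larger than $2M$. This has conditional probability at most $1/2$. ∎

**Policies with bounded mean cost.** Let $\Pi(\kappa)$ be the set of history-dependent policies in $\mathcal M$ with $\sum_h\bar c_i(s_h,a_h)\le\kappa$ for all $i$ on every trajectory. In this appendix, $J$ denotes the value in $\mathcal M$.

Let $U_h(s)$ be the optimal value over $\Pi(\alpha_1)$ when starting at $(h,s)$. Let $W$ be the optimal value over $\Pi(2\alpha_1)$ from the initial state. Three facts relate these to RLwK.

*(a) Some $\pi^\circ\in\Pi(6\iota)$ has $J(\pi^\circ)\ge V^*(B)-\eta H$.* Let the optimal RLwK policy stop when its budget is exhausted. Its truncated costs total at most $2$ per resource, so Lemma D.1 applies to $\bar c_i(s_h,a_h)$ with $M=2$. Replace its action probabilities by their conditional expectations given the past states and actions. This preserves the law of the states and actions. Now stop once a sum of mean costs exceeds $5\iota$. This loses at most $Hd2^{-\iota}\le\eta H$.

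*(b) A policy in $\Pi(2\alpha_1)$ is cut short by the budget $\rho B$ with probability at most $de^{-\iota}\le\eta/H$.* Indeed, the truncated costs satisfy
$$\mathbb E\exp\Big(\sum_hc_{h,i}-2\sum_h\bar c_i(s_h,a_h)\Big)\le1.$$
They equal the actual costs, except possibly on a last step that leads to $\bot$. In particular, $W\le V^*(\rho B)+\eta H$.

*(c) Let $\psi_h=\bar r+PU_{h+1}-U_h$. Every $\pi\in\Pi(\alpha_1)$ satisfies*
$$\mathbb E^\pi\sum_h|\psi_h|\le3H\,(W-J(\pi)). \tag{7}$$
This is the counterpart of Lemma 1. To prove it, follow $\pi$ until it proposes $a_h$. Play $a_h$ only if $\psi_h(s_h,a_h)>0$, and in either case continue with the policy attaining $U$. The resulting policy lies in $\Pi(2\alpha_1)$ and has value
$$\mathbb E^\pi\Big[\sum_{j<h}r_j+U_h(s_h)+(\psi_h)_+\Big]\ge J(\pi)+\mathbb E^\pi(\psi_h)_+.$$
So $\mathbb E^\pi(\psi_h)_+\le W-J(\pi)$. Also $\mathbb E^\pi\sum_h\psi_h=J(\pi)-U_1\ge J(\pi)-W$. Now (7) follows from $|\psi|=2\psi_+-\psi$.

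**The good event.** With probability at least $1-\delta/3$, the following hold for all known pairs and all counts:

- inequality (3) for each $F=r+U_{h+1}(s')$;
- $\mathrm{KL}(\hat P\|P)\le S\iota/N$, by the method of types;
- $\hat c_i\le2\bar c_i+\iota/N$ and $\bar c_i\le2\hat c_i+\iota/N$ for all $i$, by Bernstein's inequality.

Here $\iota/N\le\eta\le1/H$. Hence $\pi^\circ$ always pays at most $13\iota$ in each $\hat c_i$, so its empirical occupancy is feasible for the linear program. Likewise, the planner's policy $\pi_k$ belongs to $\Pi(\alpha_1)$.

**Comparing the two models.** Fix $\pi\in\Pi(\alpha_1)$. Let $\tau$ be the first step at which it plays an unknown pair, with $\tau=H+1$ if there is none. Define
$$X=\sum_{h<\tau}\psi_h,\qquad Y=\sum_{h\le\min\{\tau,H\}}CB,\qquad \Sigma=\sum_{h<\tau}\operatorname{Var}[r+U_{h+1}].$$
Their absolute values are at most $H^2$, $H^2$ and $H^3$.

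Write $\mathbb E$ and $\hat{\mathbb E}$ for expectations in $\mathcal M$ and in the empirical model. By the chain rule, the empirical law of $(s_1,a_1,\dots,s_\tau,a_\tau)$ has divergence $\mathrm{KL}\le(\eta S/H)\,\hat{\mathbb E}Y$ from the true law.

Let $Z$ be a function of this sequence with $|Z|\le M$, and let $\lambda\in(0,1]$. The Donsker–Varadhan inequality and the bound $e^t\le1+t+t^2$ on $[-1,1]$ give
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\lambda\,\mathbb E|Z|+M\cdot\mathrm{KL}/\lambda.$$
Apply this to $Y$ and $\Sigma$ with $\lambda=1$, and to $X$ with $\lambda=4\eta SH$. We get
$$\hat{\mathbb E}Y\le4\,\mathbb EY,\qquad \frac\eta H\hat{\mathbb E}\Sigma\le\frac{2\eta}H\mathbb E\Sigma+\frac{\hat{\mathbb E}Y}4,\qquad |\hat{\mathbb E}X-\mathbb EX|\le4\eta SH\,\mathbb E|X|+\frac{\hat{\mathbb E}Y}4.$$

The martingale argument of Section B.2 gives $\mathbb E\Sigma\le2H^2+2H^2\,\mathbb E\sum_h|\psi_h|$. Telescope $U$ in the empirical model, and use (3) and (7). This yields
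$$\Big|\hat{\mathbb E}\sum_{h<\tau}\hat r+\hat{\mathbb E}U_\tau(s_\tau)-U_1-\mathbb EX\Big|\le\mathrm{err}(\pi)+\tfrac34\hat{\mathbb E}Y,$$
where $\mathrm{err}(\pi)=4\eta H+24\eta SH^2(W-J(\pi))$.

Unknown pairs have bonus $H$, so $0\le\hat{\mathbb E}U_\tau(s_\tau)\le\hat{\mathbb E}Y$. The continuation of $\pi$ from step $\tau$ has value in $[0,U_\tau(s_\tau)]$, so telescoping in $\mathcal M$ gives $0\le U_1+\mathbb EX-J(\pi)\le\mathbb EY$. Thus the objective $\hat J(\pi)=\hat{\mathbb E}\sum_h(\hat r+2CB)$ satisfies
$$J(\pi)-\mathrm{err}(\pi)\le\hat J(\pi)\le J(\pi)+\mathrm{err}(\pi)+13\,\mathbb EY. \tag{8}$$

**Conclusion.** By Lemma 4, the threshold $\alpha_0$ is crossed in the empirical model with probability at most $(d+1)2^{-\iota}$. Hence $\hat J(\pi_k)\ge\hat J(\pi^\circ)-\eta H$.

Let $\sigma=V^*(B)-J(\pi_k)$ and $\omega=24\eta SH^2=\eta\Gamma/4\le1/4$. Combining (a), (b) and (8),
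$$\sigma\le10\eta H+\omega\,(2\mathcal G_\rho+3\eta H+\sigma)+13\,\mathbb E^{\pi_k}Y.$$
It follows that $\sigma\le23\eta H+26\,\mathbb E^{\pi_k}Y+\eta\Gamma\mathcal G_\rho$. By (b), the expected return and bonus sum in the real episode are smaller than in $\mathcal M$ by at most $\eta H$ each. This proves (1). ∎

## Appendix E. Proof of Lemma 4

Notation in this appendix is local. Delete the nodes and edges that $x$ does not use, and pad the horizon so that $H=2^J$. Let $S$ bound the size of a layer. A *block* is a dyadic interval of layers.

The policy splits its current flow according to the current node at the start of every block. We show that this can be done so that each piece stays close to a slowly varying multiple of $x$. Routable costs are small under such flows.

An edge of a block is *inner* if it is not in the block's last layer. In a sum over edges, $\varphi$ denotes the value of a node function at the tail, and $\varphi'$ its value at the random successor. Put $P\varphi=\mathbb E\varphi'$ on inner edges and $P\varphi=0$ on the others.

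A *flow* on a block is a $y\ge0$ with zero divergence outside the first layer. Write $y(v)$ for its outflow at $v$ and $|y|$ for its mass per layer. Define
$$\mathcal D_y(\varphi)=\sum_ey\,(\varphi-P\varphi)_+=\sum_{v\text{ first}}y(v)\varphi(v)+\sum_ey\,(P\varphi-\varphi)_+. \tag{9}$$
The second form follows from flow conservation.

We use the parameters
$$n=200L,\quad\bar t=(J+1)n,\quad\theta=\frac1{2\bar t},\quad\mu=\frac{11L}\theta,\quad\Lambda=\frac{16\mu}\theta.$$
Here $L$ is the least integer with $L\ge\max\{4,\log_2S\}$ and $2H(2+8\mu\bar t)2^{-L}\le\epsilon$. Thus $L=O(\log(SH/\epsilon))$.

### E.1 Smooth Bisection

**Lemma E.1.** *Let $Y$ be a flow in any finite layered MDP, and let $p(v)\in\{1/4,3/4\}$ on its first layer. There are a node function $\gamma$ and an edge function $q$, both with values in $(0,1)$, and edge functions $z,f$ such that:*

1. *$Yq$ is a flow with first-layer masses $p(v)Y(v)$, and $|q-\gamma|\le\theta/4$.*
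2. *$0\le f\le\mu Y$ and $\operatorname{div}f(v)=\sum_{e\text{ out of }v}z(e)$.*
3. *$0\le z\le Y\zeta$ and $\sum(Y\zeta-z)\le\mu2^{-L}|Y|$. Here $\zeta=|\gamma-P\gamma|+\mathbb E(\gamma'-\gamma)^2$ on inner edges, and $\zeta=0$ elsewhere.*

*Proof.* **Construction.** Given $\xi\in[-1,1]^{\text{edges}}$, vanishing on the last layer, set $q=\gamma+\theta\xi\gamma(1-\gamma)$. Layer by layer, choose $\gamma(v)$ so that $Yq$ has the required outflow at $v$. If $Y(v)=0$, take $\gamma(v)=1/2$.

For $|\bar\xi|\le1$, the map $\gamma\mapsto\gamma+\theta\bar\xi\gamma(1-\gamma)$ is an increasing bijection of $[0,1]$. So $\gamma(v)\in(0,1)$ is uniquely determined and continuous in $\xi$, and item 1 holds.

Apply Brouwer's theorem to the map $\xi\mapsto\operatorname{clip}_{[-1,1]}(\xi+\gamma-P\gamma)$ on inner edges. At a fixed point,
$$\xi\,(\gamma-P\gamma)=|\gamma-P\gamma|.$$

**An entropy inequality.** Let $X(a,b)=-a\log b-(1-a)\log(1-b)$. On every edge, $0\le X(q,\gamma)\le(1+\theta)\log2\le1$. The function $X$ is affine in $a$, and both $Y$ and $Yq$ are conserved. So for $\varphi\ge0$,
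$$\sum_{\text{inner}}Y\,\mathbb E[\varphi'X(q,\gamma')]=\sum_{e\text{ not first}}Y\varphi X(q,\gamma).$$
Consequently,
$$\sum_{\text{inner}}Y\,\mathbb E\big[\varphi'\,(X(q,\gamma')-X(q,\gamma))\big]\le\sum_eYX(q,\gamma)(\varphi-P\varphi)\le\mathcal D_Y(\varphi).$$
With $\chi(t)=t-1-\log t\ge0$, direct expansion gives
$$X(q,\gamma')-X(q,\gamma)=\theta\xi(\gamma-\gamma')+q\,\chi\Big(\frac{\gamma'}\gamma\Big)+(1-q)\,\chi\Big(\frac{1-\gamma'}{1-\gamma}\Big).$$
The last two terms total at least $(1-\theta)\,\mathrm{kl}(\gamma,\gamma')$, which is at least $(\gamma'-\gamma)^2$ by Pinsker's inequality. Hence $\Xi=\theta\xi(\gamma-\gamma')+(\gamma'-\gamma)^2$ satisfies
$$\sum_{\text{inner}}Y\,\mathbb E[\varphi'\,\Xi]\le\mathcal D_Y(\varphi). \tag{10}$$

**Moving the weight to the tail.** Suppose $\varphi\in[2^{-L},1]$, and put $u=\sqrt{\varphi'}-\sqrt\varphi$. For $\Psi(t)=t\log t-t$, we have
$$u^2\le\Psi(\varphi')-\Psi(\varphi)+(\varphi'-\varphi)\log(1/\varphi).$$
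Sum this over inner edges. The $\Psi$ terms telescope, and $-L\varphi\le\Psi(\varphi)\le0$. By (9),
$$\sum_{\text{inner}}Y\,\mathbb Eu^2\le L\,\mathcal D_Y(\varphi).$$
Next, $|\Xi|\le2|\gamma'-\gamma|$ and $|\varphi'-\varphi|\le u^2+2\sqrt\varphi\,|u|$. These give
$$|\varphi'-\varphi|\,|\Xi|\le10u^2+\tfrac12\varphi(\gamma'-\gamma)^2.$$
The fixed point property gives $\mathbb E\,\Xi-\frac12\mathbb E(\gamma'-\gamma)^2\ge\theta\zeta$. Combining these bounds with (10),
$$\sum Y\varphi\zeta\le\frac{1+10L}{\theta}\,\mathcal D_Y(\varphi)\le\mu\,\mathcal D_Y(\varphi).$$
For general $\varphi\in[0,1]$, apply this to $2^{-L}+(1-2^{-L})\varphi$. We obtain
$$\sum Y\varphi\zeta\le\mu\,\mathcal D_Y(\varphi)+\mu2^{-L}|Y|. \tag{11}$$

**Duality.** Maximize $\sum z$ subject to item 2 and $0\le z\le Y\zeta$. By linear programming duality, the optimum equals
$$\min_\varphi\Big\{\sum Y\zeta(1-\varphi)_++\mu\,\mathcal D_Y(\varphi)\Big\}.$$
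Replacing $\varphi$ by $\varphi_+$ does not increase this objective, by the first form of (9). Then replacing it by $\min\{\varphi,1\}$ does not increase it, by the second form. So we may take $\varphi\in[0,1]$, and (11) gives item 3. ∎

### E.2 Cones of Smooth Flows

For a node function $G\ge0$ and an inner edge, let $\tau(G)=\mathbb E[G\log(G/G')]$, with $0\log(0/0)=0$. This is subadditive in $G$, and $\tau(G)\ge G-PG$.

We need a polyhedral version of $\tau$. Let $r$ range over a geometric grid of ratio $1+1/(2H)$ covering $[3^{-\bar t},3^{\bar t}]$. Pick rationals $l_r\in[\log r+\frac1{2H},\log r+\frac1H]$, and define
$$\hat\tau(G)=\mathbb E\max_r\{(1+l_r)G-rG'\}.$$
If $3^{-\bar t}G\le G'\le3^{\bar t}G$, then $\tau\le\hat\tau\le\tau+G/H$. The upper bound is the tangent inequality $(1+\log r)G-rG'\le G\log(G/G')$. For the lower bound, take the largest $r\le G/G'$.

For $0\le t\le\bar t$, extend the MDP by a counter $k\in\{0,\dots,tL\}$. For $k'\ge k$, the edge $(e,k,k')$ leaves $(v,k)$ and leads to $(v',k')$ with probability $P(v'\mid e)$. Let $\nu_t=(1-\theta)^{-t}\le2$ and $Y^\uparrow(e,k)=\sum_{k'>k}Y(e,k,k')$.

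**Definition 3.** For a block $I$, the cone $\mathcal K_t(I)$ consists of the pairs $(y,w)$ that have a witness of the following form. There are a flow $Y$ in the extended block and nonnegative $G(v,k)$ and $Z(e,k)$, with $y(e)=\sum_{k,k'}Y(e,k,k')$ and $\sum Z\le w$. For each $k$, writing $G$ for $G(\cdot,k)$, they satisfy:

- (K1) $xG/\nu_t\le Y(e,k,k)$ and $Y(e,k,k)+Y^\uparrow(e,k)\le\nu_txG$ on all edges;
- (K2) $3^{-t}G\le G'\le3^tG$ almost surely on inner edges;
- (K3) $x\hat\tau(G)\le\nu_t\Lambda Y^\uparrow+(t+1)xG/H+Z$ on inner edges.

The counter pays for the variation of $G$, and $w$ records a small error. Each cone is the projection of a polyhedral cone of polynomial size. Membership is preserved by restriction to a sub-block. Taking $G=1$ shows that $(x,0)\in\mathcal K_0$.

**Lemma E.2.** *If $(y,w)\in\mathcal K_t(I)$ and $c$ is $\kappa$-routable for $x$, then $\sum_Icy\le\kappa(8\Lambda\bar tL|y|+2w)$.*

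*Proof.* Restrict the function $f$ of Definition 2 to $I$. Its divergence can only increase, so
$$\sum cxG\le\sum f\,(G-PG)\le\kappa\,\mathcal D_x(G).$$
By (K1), $\sum cy\le2\kappa\sum_k\mathcal D_x(G(\cdot,k))$.

By (K1) again, the sum of $xG$ over $k$ and one layer is at most $2|y|$. The counter never decreases, so $\sum Y^\uparrow\le tL|y|$. Now (K3) gives
$$\sum_k\mathcal D_x(G(\cdot,k))\le\big(2+2\Lambda tL+2(t+1)\big)|y|+w,$$
which implies the claim. ∎

**Lemma E.3.** *Let $(y,w)\in\mathcal K_t(I)$ with $t<\bar t$, and let $\sigma$ assign a sign to each first-layer node. There are $(y^\pm,w^\pm)\in\mathcal K_{t+1}(I)$ with*
$$y^++y^-=y,\qquad w^++w^-\le w+8\mu2^{-L}|y|,$$
*and with $y^\pm(v)=\big(\tfrac12\pm\tfrac{\sigma(v)}8\big)y(v)$ on the first layer.*

*Proof.* Apply Lemma E.1 to the witness $Y$, with $p=\frac12+\frac\sigma4$. Set
$$g^+=\tfrac14+\tfrac\gamma2,\qquad q^+=\tfrac14+\tfrac q2,\qquad g^-=1-g^+,\qquad q^-=1-q^+.$$
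Let $y^\pm$ be the projection of $Yq^\pm$. These flows have the required sum and first-layer masses. It remains to build their witnesses. Fix a sign and drop it from the notation. Then $g\in[1/4,3/4]$ and $|q-g|\le\theta g/2$.

**A second counter.** Introduce $m\in\{0,\dots,L\}$. Let $a_m=2^{-m-1}$ for $m<L$, and $a_L=2^{-L}$. Let $s_0=-1$ and $s_m=1$ for $m\ge1$. Then $\sum a_m=1$, $\sum a_ms_m=0$, and
$$a_{m-1}\mathbf 1_{m>0}-a_m\mathbf 1_{m<L}=a_ms_m.$$

On each extended edge, let the mass that leaves with value $m$ be $a_m[Yq+s_m(f-z)/\Lambda]$. If $m<L$, a part $a_mz/\Lambda$ of it moves to $m+1$. The rest keeps the value $m$.

The mass that arrives with value $m$ is then $a_m[Yq+s_mf/\Lambda]$. By item 2 of Lemma E.1, this defines a flow. Summing over $m$ recovers $Yq$.

Both $f/\Lambda$ and $z/\Lambda$ lie in $[0,\theta gY/4]$. So the mass leaving with value $m$ is at most $(1+\theta)a_mgY$, and the mass keeping it is at least $(1-\theta)a_mgY$.

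Merge the two counters into $j=k+m$, and call the resulting flow $\tilde Y$. Put
$$\tilde G(v,j)=\sum_{k+m=j}a_m\,g(v,k)\,G(v,k).$$
The preceding bounds give (K1) for $t+1$. Condition (K2) follows from $g'/g\in[1/3,3]$.

**Condition (K3).** We have $\tau(gG)=g\tau(G)+G\tau(g)$, and
$$\tau(g)\le\mathbb E\Big[(g-g')+\frac{(g-g')^2}{g'}\Big]\le\zeta(e,k,k).$$
Below, $Y$, $\zeta$ and $z$ are evaluated at $(e,k,k)$. Subadditivity, (K1) and (K3) give
$$x\hat\tau(\tilde G)\le\frac{t+2}Hx\tilde G+\sum_{k+m=j}a_m\big[\nu_t\Lambda gY^\uparrow+gZ+\nu_tY\zeta\big].$$
By construction,
$$\tilde Y^\uparrow(e,j)\ge\sum_{k+m=j}a_m\big[(1-\theta)gY^\uparrow+\mathbf 1_{m<L}\,z/\Lambda\big].$$
Hence (K3) holds for $t+1$ with
$$\tilde Z(e,j)=\sum_{k+m=j}a_m\big[gZ+\nu_t(Y\zeta-\mathbf 1_{m<L}z)\big].$$

Finally, $\sum z$ equals the mass of $f$ on the last layer, which is at most $\mu|y|$. By item 3 of Lemma E.1, the total of $\tilde Z$ over both signs is at most $w+8\mu2^{-L}|y|$. ∎

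**Lemma E.4.** *Let $(y,w)\in\mathcal K_t(I)$ with $t+n\le\bar t$. There are $(y_u,w_u)\in\mathcal K_{t+n}(I)$, indexed by the first-layer nodes, such that*
$$\sum_uy_u=y,\qquad\sum_uw_u\le w+8n\mu2^{-L}|y|,\qquad\sum_uy_u(u)\ge(1-2^{-L})|y|. \tag{12}$$

*Proof.* Assign to the first-layer nodes words in $\{\pm1\}^n$ with pairwise Hamming distance at least $n/4$. Random words have this property with positive probability, since $S^2e^{-n/8}<1$.

Apply Lemma E.3 in $n$ rounds, using the $i$-th letter of each word in round $i$. The $2^n$ resulting pieces are indexed by words. The mass of each node is distributed over them as if each letter of its word were flipped independently with probability $3/8$.

By Hoeffding's inequality, decoding to the nearest word errs with probability at most $Se^{-n/128}\le2^{-L}$. Let $(y_u,w_u)$ be the sum of the pieces decoded as $u$. It lies in $\mathcal K_{t+n}(I)$ because that set is a convex cone. ∎

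### E.3 The Policy

The policy calls the following procedure on the whole horizon with $(y,w)=(x,0)$. A call at depth $j$ receives a pair in $\mathcal K_{jn}(I)$.

> **Run$(I,y,w)$**, started at the current node $v$.
> 1. Find a basic solution of the linear system (12), including the witnesses.
> 2. Draw a label $u$ with probability $y_u(v)/y(v)$.
> 3. If $I$ is a single layer, play $e$ with probability $y_u(e)/y_u(v)$. Otherwise call Run on the two halves of $I$ in order, with the restrictions of $(y_u,w_u)$.

**Running time.** There are fewer than $2H$ calls, and each solves a linear program of polynomial size. The fixed point of Lemma E.1 is used only to prove feasibility.

The pair $(y,w)$ enters only the right-hand side of the program. By Cramer's rule, its bit length over a common denominator therefore grows by an additive polynomial amount per level.

**Occupancy.** Suppose the starting node has law $y(\cdot)/|y|$. Then $(u,v)$ has law $y_u(v)/|y|$. By induction on $|I|$, the occupancy given $u$ is $y_u/|y_u|$. In the inductive step, the first half delivers the correct starting law to the second half, because $y_u$ is a flow. Averaging over $u$ gives occupancy $y/|y|$. So the policy has occupancy $x$.

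**The event $\mathcal E$.** Call a draw *good* if $y_u(v)\ge|y_u|/2$ and $w_u\le|y_u|$. Let $\mathcal E$ be the event that all draws are good.

By (12), $u\ne v$ has probability at most $2^{-L}$. The same bound holds for the event that $u=v$ and $y_u(u)<|y_u|-y_u(u)$. The expectation of $w_u/|y_u|$ grows by at most $8n\mu2^{-L}$ per level, so it never exceeds $8\bar t\mu2^{-L}$.

Each draw is therefore good except with probability $(2+8\mu\bar t)2^{-L}$. The choice of $L$ gives $\Pr(\mathcal E)\ge1-\epsilon$.

**Tails.** Once the label of $I$ is drawn, the behavior inside $I$ depends only on $(y_u,w_u)$ and $v$. Averaging the resulting occupancies with weights $y_u(v)$ gives $y_u$. So after a good draw, Lemma E.2 bounds the conditional expected cost of $I$ by
$$\frac{\sum_Ic\,y_u}{y_u(v)}\le20\kappa\Lambda\bar tL.$$

Let $X_h=c(e_h)$ if all draws up to step $h$ are good, and $X_h=0$ otherwise. Every suffix of the horizon is a union of at most $J+1$ blocks. Hence Lemma D.1 applies with $M=20\kappa(J+1)\Lambda\bar tL$. This proves Lemma 4 with
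$$R=41(J+1)\Lambda\bar tL=O\big((J+1)^4L^5\big).\qquad∎$$
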